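# Higher-order Derivatives over Yields: Exact Comparison Is Undecidable for Weighted Finite-state Machines of One Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivatives of a weighted finite-state machine's distribution over trajectories can be computed exactly by linear algebra. Data consist of strings, however, so estimation depends on derivatives of the distribution over yields. We prove that there are constants $N$ and $A$ for which the following is undecidable: given a machine with $N$ states, $A$ symbols and strictly positive rational weights, and a rational direction in weight space, is the Fisher information over yields in that direction equal to 1?

More precisely, we characterize the comparisons that occur along rational one-parameter families. The sets of positive integer parameters at which the Fisher information is above 1 and below 1 are exactly the disjoint pairs of recursively enumerable sets. Undecidability at a fixed size follows for the sign of the expected log-likelihood's gradient, for entropy derivatives of each order $m\ge2$, and for the second derivative of the entropy rate of a hidden Markov model. The sizes we obtain are very large, and additive approximation remains possible.

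## 1 Introduction

Weighted finite-state machines (WFSMs) underlie many sequence models, including hidden Markov models (HMMs) and linear-chain conditional random fields. Much of their appeal is that inference is exact. Expectation semirings give first- and second-order expectations (Eisner, 2002; Li and Eisner, 2009). Zmigrod et al. (2021) obtain derivatives of every order, and the Fisher information matrix, from one matrix inverse.

These algorithms concern *trajectories*. When only a trajectory's string, or *yield*, is observed, the relevant distribution is the one over yields. Its Fisher information determines the Cramér–Rao bound and, for HMMs, the asymptotic variance of maximum likelihood (Bickel et al., 1998). Zmigrod et al. (2021) set this distribution aside, pointing to the hardness results of Cortes et al. (2008). The search for exact formulas goes back to Blackwell (1957). The entropy rate of a positive HMM is analytic in its weights (Han and Marcus, 2006), and its derivatives have finite formulas at certain special points (Han and Marcus, 2007).

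Hardness for machines of growing size leaves a natural possibility open. Each fixed size might have its own exact formula, perhaps a very long one involving special functions. We show that no formula can support exact comparison of second derivatives once the size is a suitable constant.

Our proof has two parts.

1. The Fisher information of a positive machine of fixed size can represent any convergent lattice sum of a homogeneous rational function with a positive definite denominator, up to an affine change of scale (Theorem 1).
2. Such a sum can vanish exactly when a Diophantine equation has no solution. This gives a complete description of the possible comparisons along a family of machines (Theorem 2).

The closest earlier result is that of Kiefer (2018), who proves that a strict threshold problem for the total variation distance of HMMs is undecidable. His reduction uses the absolute value to test an inequality on each string. The quantities studied here are smooth and contain no such test. Combining Diophantine equations with periodic functions is an idea of Richardson (1968). Here the periodic function has to be produced by a positive machine, and the question concerns a single value at a single rational point.

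## 2 Weighted Finite-State Machines

We follow the notation of Zmigrod et al. (2021), without $\varepsilon$-transitions. Logarithms are natural.

**Definition 1.** A **WFSM** $\mathcal M$ of **size** $(N,A)$ has start and end vectors $\boldsymbol\alpha,\boldsymbol\omega\in\mathbb R_{\ge0}^N$ and a matrix $\mathbf W^{(a)}\in\mathbb R_{\ge0}^{N\times N}$ for each of $A$ symbols. It is **positive** if all these weights are strictly positive and $\mathbf W=\sum_a\mathbf W^{(a)}$ has spectral radius below 1. Its **distribution over yields** is then

$$
p(\sigma)=\frac{\boldsymbol\alpha^\top\mathbf W^{(\sigma_1)}\cdots\mathbf W^{(\sigma_{|\sigma|})}\boldsymbol\omega}{Z},
\qquad Z=\boldsymbol\alpha^\top(\mathbf I-\mathbf W)^{-1}\boldsymbol\omega .
$$

**Definition 2.** A **direction** $\Delta$ assigns a real number to each weight. For positive $\mathcal M$ and small $|\theta|$, let $p_\theta$ be the distribution over yields of $\mathcal M+\theta\Delta$. The **Fisher information** and the **entropy** are

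$$
F=\sum_\sigma p(\sigma)\Big(\partial_\theta\log p_\theta(\sigma)\big|_{\theta=0}\Big)^2,
\qquad H=-\sum_\sigma p(\sigma)\log p(\sigma).
$$

We write $\partial^mH$ for the $m^{\text{th}}$ derivative of the entropy of $p_\theta$ at $\theta=0$.

Thus $F$ is the quadratic form of the Fisher information matrix, evaluated at $\Delta$.

**Definition 3.** A **family** assigns to each real $t>0$ a positive machine $\mathcal M(t)$ and a direction $\Delta(t)$. The size does not depend on $t$, and every entry is a rational function of $t$ with rational coefficients. We write $F(t)$ and $\partial^mH(t)$ for the resulting quantities.

The parameter $t$ selects a machine. Derivatives are always taken in $\theta$.

**Approximation versus Comparison.** Nothing in this paper is caused by a divergent or slowly convergent series.

**Lemma 1.** *Given a rational positive machine, a rational direction and a rational $\epsilon>0$, one can compute $F$ to within $\epsilon$.*

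*Proof.* Let $C$ be the largest absolute ratio of an entry of $\Delta$ to the corresponding weight. The numerator of $p(\sigma)$ is a sum of products of $|\sigma|+2$ weights, so its logarithmic derivative has absolute value at most $C(|\sigma|+2)$. The logarithmic derivative of $Z$ is a computable rational. Hence the term of $F$ indexed by $\sigma$ is at most $C'p(\sigma)(|\sigma|+2)^2$ for a computable $C'$.

The sum of these bounds over all strings is a rational number computable from $(\mathbf I-\mathbf W)^{-1}$. Subtracting its partial sums gives computable tail bounds that tend to zero. ∎

## 3 The Hessian over Yields

We first explain why two standard approaches do not settle whether $F$ can be compared exactly. We then give our construction.

### 3.1 Polynomial Identities

Over trajectories, the Fisher information is a rational function of the weights and the direction (Zmigrod et al., 2021, §4). Along a family, its comparison with 1 is therefore eventually constant.

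More generally, fix the size and consider a property defined by any list of polynomial equations in the weights, with rational coefficients. Examples are the equivalence of two machines and the vanishing of any prescribed set of derivatives of $Z$. By Hilbert's basis theorem, finitely many of the equations suffice, so the property is decidable. An undecidable equality at a fixed size must hold for a reason that is not algebraic in the weights.

### 3.2 Thresholds on Individual Strings

It is undecidable whether a probabilistic automaton accepts some string with probability above a cutpoint (Paz, 1971), even in fixed dimension (Blondel and Canterini, 2003). To transfer this to a sum over strings, as Kiefer (2018) does, one uses a summand that vanishes on one side of the cutpoint and is positive on the other. No analytic function of the acceptance probability does this. We will instead make infinitely many nonzero terms cancel.

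### 3.3 A Machine for Every Lattice Sum

**Definition 4.** Give the variables $e,s$ degree 1, and give $y_1,\dots,y_k$ positive integer degrees $w_1,\dots,w_k$. Let $U,V\in\mathbb Q[e,s,y]$ be homogeneous for these degrees. Suppose that $V>0$ on $\mathbb R^{k+2}\setminus\{0\}$ and that

$$
g:=\deg V-\deg U>w_1+\dots+w_k .
$$

The corresponding **lattice sum** is

$$
L(t)=\sum_{y\in\mathbb Z^k\setminus\{0\}}\frac{U(1,t,y)}{V(1,t,y)} .
$$

The condition on $g$ ensures absolute convergence (App. A.2).

Our machine emits the digits of $y$ and stores their value in its forward vector. Storing digit expansions in this way goes back to Rabin (1963), and evaluating polynomials of them with weighted automata to Culik and Karhumäki (1994). We use the Bernstein basis to keep all weights positive.

Let $I=\prod_{i=1}^d[l_i,h_i]$ be a box, and put $z_i=(\xi_i-l_i)/(h_i-l_i)$ for $\xi\in I$. For a degree $r$, let $\boldsymbol\beta(\xi)$ be the row vector with entries

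$$
\beta_j(\xi)=\prod_{i=1}^d\binom r{j_i}z_i^{j_i}(1-z_i)^{r-j_i},
\qquad j\in\{0,\dots,r\}^d .
$$

These entries sum to 1 and are positive in the interior of $I$. Every polynomial $f$ of degree at most $r$ in each variable has a unique coefficient vector $\mathbf b(f)$ with $f(\xi)=\boldsymbol\beta(\xi)\mathbf b(f)$.

The next lemma is the standard subdivision rule for this basis.

**Lemma 2.** *Suppose that $\varphi$ acts affinely on each coordinate separately and maps $I$ into its interior. There is a strictly positive stochastic matrix $\mathbf T$ such that $\boldsymbol\beta(\varphi(\xi))=\boldsymbol\beta(\xi)\mathbf T$. Its entries are polynomials, with integer coefficients, in the normalized images of the endpoints of $I$.*

*Proof.* In one normalized coordinate, $\varphi(z)=(1-z)\varphi(0)+z\varphi(1)$ with $\varphi(0),\varphi(1)\in(0,1)$. Toss $r$ coins of bias $z$. Replace each head by a toss of bias $\varphi(1)$ and each tail by a toss of bias $\varphi(0)$. The result is $r$ independent coins of bias $\varphi(z)$. Let $\mathbf T$ be the transition matrix of the number of heads. For several coordinates, take the Kronecker product. ∎

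A polynomial that is positive on a box has positive coefficients once $r$ is large (Bernstein, 1915; Pólya, 1928). One side of our box will grow with $t$, while $r$ determines the number of states and must stay fixed. A multiplier of Pólya's kind makes this possible.

**Lemma 3.** *Let $I'$ be a box, and let $f(\xi',s)$ be a polynomial that is positive on $I'\times[-1,\infty)$. Suppose that $f$ has degree $q$ in $s$ and that the coefficient of $s^q$ is a positive constant. For all sufficiently large $r$, the degree-$r$ Bernstein coefficients of $(2+s)^{r-q}f$ on $I'\times[-1,T]$ are strictly positive for every $T>-1$ simultaneously.*

*Proof.* See App. A.1. ∎

**Theorem 1.** *For every lattice sum $L$ there are a family and a rational $\kappa>0$ such that*

$$
F(t)=-\partial^2H(t)=1+\kappa L(t)\qquad\text{for all real }t>0 .
$$

*Proof.* See App. A.2. ∎

The idea is to end a block of digits with one of two markers, with probabilities $(B\pm\theta G)/2$, where $B$ and $G$ are polynomials in the stored values. A third marker takes the remaining probability. The block contributes $G^2/B$ to the Fisher information. This supplies the denominator $V$, and it also cancels the multiplier of Lemma 3.

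### 3.4 A Lattice Sum for Every Diophantine Equation

We need a rational function whose sum tests whether an integer is zero. We take a divided difference of a periodic function. It vanishes across every nonzero period, but becomes a derivative when its two arguments coincide.

**Lemma 4.** *For $c>0$ and $d\in\mathbb Z$, let*

$$
K(d,c)=\sum_{\nu\in\mathbb Z+1/4}\frac{2\nu-d}{(\nu^2+c^2)\big((\nu-d)^2+c^2\big)} .
$$

*Then $K(d,c)=0$ if $d\ne0$, and $K(0,c)>0$.*

*Proof.* Poisson summation gives the classical identity

$$
\Phi_c(x):=\sum_{j\in\mathbb Z}\frac1{(j+x)^2+c^2}
=\frac\pi c\cdot\frac{\sinh2\pi c}{\cosh2\pi c-\cos2\pi x}. \tag{1}
$$

Since $\nu^2-(\nu-d)^2=d(2\nu-d)$, we have

$$
d\,K(d,c)=\Phi_c(\tfrac14-d)-\Phi_c(\tfrac14)=0 .
$$

For $d=0$, termwise differentiation of (1) gives

$$
K(0,c)=-\Phi_c'(\tfrac14)=\frac{2\pi^2\sinh2\pi c}{c\cosh^22\pi c}>0 . \qquad ∎
$$

The test works for every $c>0$. We may therefore let $c$ grow with the unknowns of an equation, which makes the denominator positive definite.

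We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993) in the following form. For every recursively enumerable (r.e.) set $S$ of positive integers, there is an integer polynomial $P(t,z)$ such that a positive integer $n$ lies in $S$ if and only if $P(n,z)=0$ for some integer vector $z$.

**Theorem 2.** *Let $S_+$ and $S_-$ be sets of positive integers. There is a family with*

$$
S_+=\{n:F(n)>1\},\qquad S_-=\{n:F(n)<1\}
$$

*if and only if $S_+$ and $S_-$ are disjoint and r.e.*

*Proof.* Necessity follows from Lemma 1, since a strict inequality is detected at some finite precision.

For sufficiency, choose polynomials $P_\pm(t,z)$ defining $S_\pm$. By adding unused variables, assume that both have unknowns $z=(z_1,\dots,z_h)$ and that neither depends on $z_1$. Fix an even $\delta\ge\deg P_\pm$ with $2\delta>h+2$.

The lattice variables are $y=(j,z)$, where $j$ has degree $\delta$ and each $z_i$ has degree 1. The polynomials

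$$
\nu=j+\tfrac14e^\delta,\qquad
c=e^\delta+s^\delta+\sum_iz_i^\delta,\qquad
d_\pm=e^\delta P_\pm(s/e,z/e)
$$

are homogeneous of degree $\delta$. Set

$$
U_\pm=z_1^2(2\nu-d_\pm),\qquad
V_\pm=(\nu^2+c^2)\big((\nu-d_\pm)^2+c^2\big).
$$

If $V_\pm=0$ at a real point, then $c=0$. This forces $e=s=0$ and $z=0$, so $V_\pm=j^4$ and $j=0$. Thus $V_\pm$ is positive away from the origin.

Take $U=U_+V_--U_-V_+$ and $V=V_+V_-$. Then $g=3\delta-2>\delta+h$, so Definition 4 applies. The omitted term $y=0$ is zero because of the factor $z_1^2$. Summing over $j$ first gives

$$
L(n)=\sum_{z\in\mathbb Z^h}z_1^2\Big[K\big(P_+(n,z),c_z\big)-K\big(P_-(n,z),c_z\big)\Big], \tag{2}
$$

where $c_z=1+n^\delta+\sum_iz_i^\delta$.

Suppose that $n\in S_+$. Then $n\notin S_-$, so the second kernel vanishes for every $z$ by Lemma 4. The first is nonnegative, and it is positive at a solution with $z_1=1$. Hence $L(n)>0$. In the same way, $L(n)<0$ for $n\in S_-$. For every other $n$, all terms of (2) vanish. Theorem 1 supplies the family. ∎

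**Corollary 1.** *There is a size $(N,A)$ such that the following hold for rational positive machines of that size and rational directions.*

1. *Each of the questions "$F=1$?", "$F\le1$?" and "$F\ge1$?" is $\Pi^0_1$-complete, and so undecidable.*
2. *No algorithm always halts and returns a true statement among "$F\le1$" and "$F\ge1$", even though either answer is accepted when $F=1$.*
3. *No positive computable function of the input bounds the nonzero values of $|F-1|$ from below.*

*Proof.* Apply Theorem 2 with $S_\pm$ the set of programs that halt with output $\pm1$. These two sets and their union are $\Sigma^0_1$-complete. This gives hardness in item 1, and Lemma 1 gives membership. No decidable set contains $S_+$ and avoids $S_-$, which gives item 2. A bound as in item 3 would decide $F=1$ by Lemma 1. ∎

## 4 Other Derivatives and Closed Forms

The same construction applies to other derivatives over yields. For the expected log-likelihood, the first derivative is already enough.

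**Corollary 2.** *There is a fixed size at which the following is undecidable. Given rational positive machines $\bar{\mathcal M}$ and $\mathcal M$, with $\bar{\mathcal M}$ defining the distribution $\bar p$, and a rational direction for $\mathcal M$, is $\theta=0$ a stationary point of*

$$
\ell(\theta)=\sum_\sigma\bar p(\sigma)\log p_\theta(\sigma)\,?
$$

*Nor can an algorithm always return a true statement among "$\ell'(0)\le0$" and "$\ell'(0)\ge0$". Both claims hold even when $\ell$ is strictly concave.*

*Proof.* See App. A.3. ∎

**Corollary 3.** *For each $m\ge2$ there are a size and a rational $c_m$ such that "$\partial^mH=c_m$?" is undecidable for rational positive machines of that size and rational directions.*

*Proof.* See App. A.3. ∎

A **positive HMM** consists of strictly positive matrices $\mathbf W^{(a)}$ whose sum is stochastic. Let $h$ denote the entropy rate of its stationary output process.

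**Corollary 4.** *There are a size and a rational $\rho$ such that "$\partial^2h=-\rho$?" is undecidable for rational positive HMMs of that size and rational directions that preserve stochasticity.*

*Proof.* See App. A.3. ∎

These results restrict formulas for the entropy itself, because a formula can be differentiated. Call a class of finite expressions for smooth functions an **exact calculus** if it has two properties:

- From an expression and a rational direction, one can compute an expression for the directional derivative.
- One can decide whether an expression takes a given rational value at a given rational point of its domain.

For example, the expressions $R_0+\sum_iR_i\log R_i'$, with $R_i,R_i'$ rational functions over $\mathbb Q$, form an exact calculus by unique factorization and Lindemann's theorem. This class contains the entropy over trajectories at every size.

**Corollary 5.** *There is a size at which $H$, as a function on positive machines, belongs to no exact calculus. The same holds for $h$ on positive HMMs.*

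*Proof.* An expression for $H$ would decide whether $\partial^2H(n)=-1$ in the family used for Corollary 1, where $\partial^2H=-F$. An expression for $h$ would contradict Corollary 4. ∎

The corollary does not assume that the expression can be found effectively from the size. There is also an obstruction that makes no reference to algorithms.

**Corollary 6.** *There is a size at which the real field, expanded by the function $H$ on positive machines, defines the set of integers. In particular, this function is definable in no o-minimal expansion of the real field.*

*Proof.* Take $k=w_1=1$, $U=y-s$ and $V=((y-s)^2+s^2+e^2)^2$. Put $c=\sqrt{1+t^2}$. Restoring the term $y=0$ gives

$$
L(t)-\frac t{(1+2t^2)^2}=-\tfrac12\Phi_c'(-t).
$$

By (1), this vanishes exactly when $2t$ is an integer. The family from Theorem 1 is semialgebraic and derivatives are first-order definable, so $L$ is definable from $H$ on $t>0$. Hence so are the integers. An o-minimal structure defines no infinite discrete subset of $\mathbb R$. ∎

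## 5 Conclusion

Over trajectories, the Fisher information of a WFSM is a rational function of its weights. Over yields, we have shown that its comparisons with 1 along a family realize every disjoint pair of r.e. sets. Exact comparison is therefore undecidable for positive machines of one fixed size. At that size, the entropy has no formula that supports both differentiation and exact evaluation.

We have not tried to minimize the size, and the construction makes it very large. Our argument also does not decide whether the value of the entropy, or its first derivative, can be compared exactly at a fixed size. It needs the denominator that first appears in the entropy's second derivative.

## Ethical Concerns

This work is mathematical and involves no data or deployed systems.

## A Proofs

### A.1 Proof of Lemma 3

We first recall why a polynomial that is positive on a closed box has positive Bernstein coefficients for all large $r$. The coefficient of index $i$ of the monomial $z^j$ is

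$$
\binom ij\Big/\binom rj=(i/r)^j+O(1/r),
$$

uniformly in $i$. Taking products and linear combinations, the coefficients of a fixed polynomial differ by $O(1/r)$ from its values at grid points of the box. Those values are bounded below by a positive constant.

Now substitute $v=(1+s)/(2+s)$, so that $1-v=1/(2+s)$ and $s=(2v-1)/(1-v)$. The function $\tilde f=(1-v)^qf$ is a polynomial in $(\xi',v)$. It is positive on $I'\times[0,1)$. At $v=1$ it equals the leading coefficient of $f$, so it is positive on $I'\times[0,1]$. For all large $r$, therefore,

$$
\tilde f=\sum_{i}\sum_{j=0}^rc_{ij}\,\beta_i(\xi')\,v^j(1-v)^{r-j}
\qquad\text{with every }c_{ij}>0 .
$$

Multiplying by $(2+s)^r$ gives

$$
(2+s)^{r-q}f=\sum_i\sum_{j=0}^rc_{ij}\,\beta_i(\xi')\,(1+s)^j .
$$

Nothing so far depends on $T$. On $[-1,T]$, the normalized coordinate is $z=(1+s)/(1+T)$, and

$$
(1+s)^j=(1+T)^jz^j\big(z+(1-z)\big)^{r-j}.
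$$

Thus each $(1+s)^j$ has nonnegative Bernstein coefficients, and for $j=0$ they all equal 1. The claim follows. ∎

### A.2 Proof of Theorem 1

*Step 1: The lattice sum as an expectation over strings.* Let

$$
\Gamma=\{a\in\mathbb Z^k:|a_i|\le(3^{w_i}-1)/2\},\qquad
\lambda=3^{-g},\qquad \rho=1-|\Gamma|\lambda .
$$

Since $g>\sum_iw_i$, we have $0<\rho<1$. Hence $\mu(x)=\rho\lambda^{|x|}$ is a probability distribution on $\Gamma^*$.

We use registers $\xi=(u,e,s)$ in the box

$$
I_t=I'\times[-1,t+1],\qquad I'=[-\tfrac23,\tfrac23]^k\times[-1,2].
$$

A digit $a\in\Gamma$ acts by

$$
\varphi_a(u,e,s)=\Big(\big((u_i+a_i)/3^{w_i}\big)_{i\le k},\ e/3,\ s/3\Big).
$$

Each $\varphi_a$ maps $I_t$ into its interior, since $|(u_i+a_i)/3^{w_i}|\le\frac12+\frac1{18}$. Start at the interior point $\xi_0=(0,1,t)$, and let $\xi(x)$ be the result of applying the digits of $x$ in order. If $|x|=\ell$, then

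$$
u_i=3^{-w_i\ell}\sum_{l=1}^{\ell}x_{l,i}\,3^{w_i(l-1)},\qquad e=3^{-\ell},\qquad s=3^{-\ell}t .
$$

Expand each $y_i$ in balanced base $3^{w_i}$, and split off the highest position at which some coordinate has a nonzero digit. This shows that every nonzero $y\in\mathbb Z^k$ has a unique representation

$$
y_i=3^{w_i|x|}(a_i+u_i),\qquad x\in\Gamma^*,\quad a\in\Gamma\setminus\{0\},
$$

where $u$ is the first component of $\xi(x)$. By homogeneity,

$$
(U/V)(1,t,y)=\lambda^{|x|}\,(U/V)(e,s,a+u).
$$

Define

$$
R(u,e,s)=\sum_{a\in\Gamma\setminus\{0\}}(U/V)(e,s,a+u).
$$

On $I'\times\mathbb R$ we have $\|a+u\|_\infty\ge1/3$ for $a\neq0$. The function $U/V$ is continuous away from the origin and homogeneous of negative degree, so it is bounded outside every neighborhood of the origin. Each summand of $R$ is therefore bounded on $I'\times\mathbb R$. It follows that $L(t)$ converges absolutely and that

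$$
\mathbb E_{x\sim\mu}\big[R(\xi(x))\big]=\rho L(t). \tag{3}
$$

*Step 2: Polynomials with positive coefficients.* Fix a rational $\eta>0$ with $\eta\sup|R|<1$, the supremum being over $I'\times\mathbb R$. Put

$$
D=\prod_{a\in\Gamma\setminus\{0\}}V(e,s,a+u),\qquad Q=(1+\eta R)D .
$$

Both are polynomials with rational coefficients, and both are positive on $I'\times\mathbb R$.

The leading coefficient of $V$ in $s$ is the constant $V(0,1,0)>0$, and $U$ has lower degree in $s$ than $V$. Hence $RD$ has lower degree in $s$ than $D$. So $D$ and $Q$ have the same positive constant leading coefficient in $s$.

Apply Lemma 3 to $f=QD$. Choose $r$ with $r-q$ even, and put $Y=(2+s)^{(r-q)/2}$. With Bernstein coefficients of degree $r$ taken on $I_t$, the vector $\mathbf b(Y^2QD)$ is strictly positive for every $t>0$. Its entries are polynomials in $t$. Define

$$
\gamma=\frac1{1+\mathbf 1^\top\mathbf b(Y^2QD)},\qquad
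B=\gamma^2Y^2QD,\qquad G=\gamma YQ .
$$

The entries of $\mathbf b(B)$ lie strictly between 0 and 1. The polynomial $G$ divides $B$, so it too has degree at most $r$ in each variable. Moreover,

$$
G^2/B=Q/D=1+\eta R . \tag{4}
$$

*Step 3: The machine.* There are $N=(r+1)^{k+2}$ states, one for each Bernstein polynomial. The alphabet consists of $\Gamma$ and three markers $\#_+,\#_-,\#_0$. Let $\mathbf T_a$ be the matrix that Lemma 2 assigns to $\varphi_a$. Put

$$
\mathbf v_\pm=\tfrac12\big(\mathbf b(B)\pm\theta\,\mathbf b(G)\big),\qquad
\mathbf v_0=\mathbf 1-\mathbf b(B).
$$

The weights, for $a\in\Gamma$ and $o\in\{+,-,0\}$, are

$$
\boldsymbol\alpha^\top=\boldsymbol\beta(\xi_0),\qquad
\mathbf W^{(a)}=\lambda\mathbf T_a,\qquad
\mathbf W^{(\#_o)}=\tfrac\rho2\,\mathbf v_o\boldsymbol\alpha^\top,\qquad
\boldsymbol\omega=\tfrac\rho2\,\mathbf 1 .
$$

They are affine in $\theta$, so they have the form $\mathcal M(t)+\theta\Delta(t)$. They are rational in $t$, and for each $t$ they are strictly positive when $|\theta|$ is small.

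Since $\mathbf v_++\mathbf v_-+\mathbf v_0=\mathbf 1$, every row of $\mathbf W$ sums to $1-\rho/2$. Hence the spectral radius is below 1 and $Z=1$. The size does not depend on $t$, so this is a family.

*Step 4: The derivatives.* Let $q_o(x)=\boldsymbol\beta(\xi(x))\mathbf v_o$. Explicitly,

$$
q_\pm=\tfrac12(B\pm\theta G),\qquad q_0=1-B,
$$

evaluated at $\xi(x)$. For fixed $t$ and small $|\theta|$, these numbers are bounded away from zero uniformly in $x$, because they are averages of the entries of $\mathbf v_o$. This justifies differentiating termwise below.

Every string factors uniquely as

$$
\sigma=x_1\#_{o_1}\cdots x_J\#_{o_J}\,x_{J+1},\qquad x_i\in\Gamma^* .
$$

Each marker resets the forward vector to a multiple of $\boldsymbol\alpha^\top$. By Lemma 2,

$$
p_\theta(\sigma)=2^{-(J+1)}\prod_{i=1}^{J+1}\mu(x_i)\prod_{i=1}^Jq_{o_i}(x_i). \tag{5}
$$

Thus $J$ is geometric with mean 1, and the blocks are independent given $J$.

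The score $\partial_\theta\log p_\theta(\sigma)$ is the sum of the $J$ terms $\partial_\theta\log q_{o_i}(x_i)$. Given $J$, these are independent and have mean zero. At $\theta=0$, equations (3) and (4) give

$$
F=\mathbb E_\mu\sum_o\frac{(\partial_\theta q_o)^2}{q_o}
=\mathbb E_\mu\big[G^2/B\big]=1+\eta\rho L(t).
$$

By (5), the entropy of $p_\theta$ equals a constant independent of $\theta$ plus

$$
\Psi(\theta):=-\mathbb E_\mu\sum_oq_o\log q_o . \tag{6}
$$

Each $q_o$ is affine in $\theta$, so

$$
\Psi''(0)=-\mathbb E_\mu\sum_o(\partial_\theta q_o)^2/q_o=-F .
$$

The theorem follows with $\kappa=\eta\rho$. ∎

### A.3 Proofs of Corollaries 2–4

Let $L$ be the lattice sum (2) for the sets used in Corollary 1. It is undecidable whether $L(n)=0$, and no algorithm always returns a true statement among "$L(n)\le0$" and "$L(n)\ge0$". We use the notation of App. A.2 with $t=n$.

*Corollary 2.* Let $\mathcal M$ and its direction be as in Step 3. Obtain $\bar{\mathcal M}$ from $\mathcal M$ by replacing $\mathbf v_\pm$ with

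$$
\tfrac12\big(\mathbf b(B)\pm\gamma'\,\mathbf b(YRD)\big).
$$

The polynomial $YRD=(YQ-YD)/\eta$ has degree at most $r$ in each variable. From $n$ we can compute a rational $\gamma'>0$ small enough to keep both vectors positive.

Write $\bar q_o$ for the marker probabilities of $\bar{\mathcal M}$. By (5),

$$
\ell(\theta)=\text{const}+\mathbb E_\mu\sum_o\bar q_o\log q_o .
$$

This is strictly concave, because each $q_o$ is affine in $\theta$ and $G>0$. Its derivative is

$$
\ell'(0)=\mathbb E_\mu\Big[(\bar q_+-\bar q_-)\frac GB\Big]
=\mathbb E_\mu\Big[\frac{\gamma'YRD}{\gamma YD}\Big]
=\frac{\gamma'}{\gamma}\,\rho L(n).
$$

So $\ell'(0)$ has the same sign as $L(n)$. ∎

*Corollary 3.* In Step 2, apply Lemma 3 to $f=QD^{m-1}$, with $r-q$ divisible by $m$. Put $Y=(2+s)^{(r-q)/m}$ and

$$
\gamma=\frac1{1+\mathbf 1^\top\mathbf b(Y^mf)},\qquad
B=\gamma^mY^mQD^{m-1},\qquad
G=\gamma^{m-1}Y^{m-1}QD^{m-2}.
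$$

Again $G$ divides $B$, and the entries of $\mathbf b(B)$ lie in $(0,1)$. Now $G^m/B^{m-1}=Q/D$.

In Step 3, choose the vectors $\mathbf v_o$ so that

$$
q_+=B/3+\theta G,\qquad q_-=2B/3-\theta G,\qquad q_0=1-B .
$$

Equations (5) and (6) still hold. For affine $q$ and $m\ge2$, the $m^{\text{th}}$ derivative of $-q\log q$ is $(-1)^{m+1}(m-2)!\,(q')^m/q^{m-1}$. Hence

$$
\partial^mH=c_m\big(1+\eta\rho L(n)\big),
\qquad
c_m=(-1)^{m+1}(m-2)!\,\Big(3^{m-1}+(-1)^m(3/2)^{m-1}\Big).
$$

Since $c_m\ne0$, we have $\partial^mH=c_m$ exactly when $L(n)=0$. ∎

*Corollary 4.* In Step 3, discard the end weights and set $\mathbf W^{(\#_o)}=\rho\,\mathbf v_o\boldsymbol\alpha^\top$. The matrices are strictly positive for small $|\theta|$, and their sum is stochastic.

From every state, each digit is emitted with probability $\lambda$ and some marker with probability $\rho$. In the stationary process, the digits since the last marker therefore have distribution $\mu$. Given a past in which those digits form $x$, the next symbol is each digit with probability $\lambda$, and is $\#_o$ with probability $\rho\,q_o(x)$.

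The entropy rate is the conditional entropy of the next symbol given the past, so it equals a constant plus $\rho\Psi(\theta)$. Thus

$$
\partial^2h=-\rho\big(1+\eta\rho L(n)\big),
$$

which equals $-\rho$ exactly when $L(n)=0$. ∎
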